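# On the Linear Convergence of the Powerball Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yuan, Li, Liu and Tomlin that the gradient Powerball method converges linearly on smooth strongly convex functions. After a rescaling, each entry of the Powerball direction lies in magnitude between the corresponding gradient entry and the length of the gradient. Adding this one observation to the usual proof for gradient descent gives the theorem, with the original hypotheses, step size and constant. Chebyshev's sum inequality, Hölder's inequality and non-Euclidean norms are not needed.

*Keywords:* Powerball method, Strong convexity, Linear convergence, Sign gradient descent

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a differentiable function to be minimized, and fix $\gamma\in[0,1]$. From an initial point $x_0$, the gradient Powerball method (Yuan et al., 2016) generates

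$$x_{k+1}=x_k-\alpha_k\,\sigma(g_k),\qquad g_k=\nabla f(x_k),\qquad k=0,1,\dots. \tag{1.1}$$

The map $\sigma$ acts on each entry by $\sigma(z)=\operatorname{sign}(z)|z|^\gamma$, with $\sigma(0)=0$. Thus $\gamma=1$ gives gradient descent and $\gamma=0$ gives sign descent. If $g_k=0$, the iteration stays at $x_k$. Throughout, $\|\cdot\|$ is the Euclidean norm.

Earlier work offers two routes to linear convergence. The original proof (Yuan et al., 2016, Appendix C) optimizes the step and arrives at the quotient $(g\cdot\sigma(g))^2/\|\sigma(g)\|^2$. It bounds this quotient by discarding the cross terms of a squared sum and then applying Chebyshev's sum inequality. The second route, noted in the same paper, treats (1.1) as steepest descent in the $\ell_{1+1/\gamma}$ norm (Boyd and Vandenberghe, 2004, Section 9.4; see also Lu et al., 2026). It requires comparing that norm and its dual with the Euclidean norm. The proof given here uses only the fact that an entry of a vector cannot exceed its length.

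Section 2 explains the idea. Section 3 states the theorem and compares the proofs, Section 4 gives two variants, and Section 5 discusses the origins of the argument. The complete proof of the theorem is Appendix A.

## 2. Intuition from Rescaling

A positive multiple of the search direction can be absorbed into the step size. For a gradient $g\neq0$, we may therefore work with

$$d=\|g\|^{1-\gamma}\sigma(g).$$

A nonzero entry of $d$ has magnitude $|g_i|^\gamma\|g\|^{1-\gamma}$, which lies between $|g_i|$ and $\|g\|$. In other words, the rescaled Powerball map pushes each gradient entry away from zero, but never beyond $\|g\|$.

Pushing entries away from zero can only improve the first-order decrease of $f$. The cap at $\|g\|$ keeps the bound on the second-order error within a factor $n$ of that for gradient descent. So the usual analysis should apply to $d$, with the step $1/L$ replaced by $1/(nL)$.

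## 3. Convergence Analysis

**Definition 1.** *We call $f$ strongly convex with coefficient $m>0$ when*

$$f(x+z)\ge f(x)+\nabla f(x)\cdot z+\tfrac m2\|z\|^2\qquad\text{for all }x,z\in\mathbb{R}^n. \tag{3.1}$$

Such a function is continuous and coercive, so it has a minimizer $x^\star$. This minimizer is unique by (3.1) at $x=x^\star$. Write $f^\star=f(x^\star)$. The following result is proved in Appendix A.

**Theorem 1** (Yuan et al., 2016). *Let $f$ be strongly convex with coefficient $m$ and have an $L$-Lipschitz gradient. For every $\gamma\in[0,1]$ and every $x_0$, the iteration (1.1) with either of the step sizes*

$$\text{(a)}\quad \alpha_k=\frac{\|g_k\|^{1-\gamma}}{nL},\qquad\qquad \text{(b)}\quad \alpha_k=\frac{g_k\cdot\sigma(g_k)}{L\|\sigma(g_k)\|^2}$$

*satisfies, for all $k\ge0$,*

$$\frac m2\|x_k-x^\star\|^2\le f(x_k)-f^\star\le\Big(1-\frac{m}{nL}\Big)^k\big(f(x_0)-f^\star\big). \tag{3.2}$$

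**Remark 1.** Rule (b) is the step size of Yuan et al. They state the rate as $(1-O(m/L))^k$, and the factor they establish, in their eq. (C.4), is $1-m/(nL)$. Theorem 1 therefore contains their result in full. Rule (a) comes from the present proof.

**Remark 2.** For comparison, the steepest descent route runs as follows when $0<\gamma<1$. One introduces the conjugate exponents $q=1+\gamma$ and $p=1+1/\gamma$ and uses four facts:

$$g\cdot\sigma(g)=\|g\|_q^q,\qquad \|\sigma(g)\|_p=\|g\|_q^\gamma,\qquad \|g\|\le\|g\|_q,\qquad \|v\|^2\le n^{1-2/p}\|v\|_p^2.$$

The last is an instance of Hölder's inequality. Appendix A replaces all four by the scalar bounds $|g_i|\le|d_i|\le\|g\|$, after which $\gamma$ plays no role in the estimates. The longer route does give more than Theorem 1 asserts: with rule (b), it improves $n$ to $n^{(1-\gamma)/(1+\gamma)}$.

The notation $O(m/L)$ might suggest a constant independent of the dimension. The next example shows that the theorem cannot be read that way. It is verified in Appendix B and is not used in the proof of Theorem 1.

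**Proposition 1.** *Let $\gamma\in[0,1)$, $n\ge3$ and $K=(n-1)^{(1-\gamma)/(1+\gamma)}$. For $f(x)=\frac12\|x\|^2$, with $m=L=1$, there is an $x_0\ne0$ from which rule (b) gives*

$$f(x_k)=\Big(\frac{K-1}{K+1}\Big)^{2k}f(x_0)\qquad\text{for all }k\ge0.$$

**Remark 3.** This contraction factor tends to $1$ as $n\to\infty$. Moreover, rule (b) is exact line search for this $f$, so no step size does better at $k=1$. Hence, for $\gamma<1$, no step size rule satisfies (3.2) with $n$ replaced by a constant.

## 4. Variants of the Powerball Method

For the update $x\mapsto x-d/(nL)$, the proof uses only that $g_id_i\ge0$ and $|g_i|\le|d_i|\le\|g\|$. Every such choice of $d$ therefore satisfies (3.2).

### 4.1. One-bit gradient descent

At $\gamma=0$, rule (a) reads

$$x_{k+1}=x_k-\frac{\|g_k\|}{nL}\operatorname{sign}(g_k).$$

Each update needs only the signs of the gradient entries and one scalar.

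### 4.2. Varying power coefficients

We may also take $d_i=\operatorname{sign}(g_i)|g_i|^{\gamma_i}\|g\|^{1-\gamma_i}$, with the exponents $\gamma_i\in[0,1]$ chosen freely for each coordinate and each iteration. The magnitudes $|d_i|$ and $|g_i|$ then need not be similarly ordered, as Chebyshev's sum inequality would require. The present proof applies unchanged.

## 5. Discussion

Combining a one-step decrease with the gradient bound (A.2) is the argument of Polyak (1963), in the form presented by Karimi et al. (2016). For $\gamma=0$, our proof is close to the known analyses of scaled sign descent (Karimi et al., 2016; Balles et al., 2020; Li et al., 2021), which scale by $\|g\|_1$. Beznosikov et al. (2023) derive linear rates for general modified gradients from bounds on $g\cdot d$ and $\|d\|^2$. Comparing powers of the entries of a normalized vector is also an old device, familiar from the textbook proof that $\ell_p$ norms decrease with $p$.

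What this note adds is the observation that Euclidean rescaling places every Powerball direction, entry by entry, between $g$ and $\|g\|\operatorname{sign}(g)$, and that this alone proves the theorem. The whole family is then no harder to analyze than its two endpoints.

## References

- L. Balles, F. Pedregosa and N. Le Roux, "The geometry of sign gradient descent," arXiv:2002.08056, 2020.
- A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan, "On biased compression for distributed learning," *Journal of Machine Learning Research*, vol. 24, 2023.
- S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.
- H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, pp. 795–811, 2016.
- X. Li, K.-Y. Lin, L. Li, Y. Hong and J. Chen, "On faster convergence of scaled sign gradient descent," arXiv:2109.01806, 2021.
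- Y. Lu, D. Fan, S. Zhang and Y. Tian, "PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent," arXiv:2605.10335, 2026.
- B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 3, pp. 864–878, 1963.
- Y. Yuan, M. Li, J. Liu and C. Tomlin, "On the Powerball method for optimization," arXiv:1603.07421, 2016.

## Appendix A. Proof of Theorem 1

*Proof.* Write $x=x_k$ and $g=\nabla f(x)$, with entries $g_i$. We may assume $g\ne0$, since otherwise $x=x^\star$ and the iteration stays there. We begin with the two standard estimates for gradient descent:

$$f(x-h)\le f(x)-g\cdot h+\tfrac L2\|h\|^2\qquad\text{for all }h, \tag{A.1}$$

$$\|g\|^2\ge2m\big(f(x)-f^\star\big). \tag{A.2}$$

The first follows by integrating $(g-\nabla f(x-th))\cdot h\le Lt\|h\|^2$ over $t\in[0,1]$. The second is (3.1) at $z=x^\star-x$, combined with $g\cdot z+\frac m2\|z\|^2\ge-\frac1{2m}\|g\|^2$.

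Let $d=\|g\|^{1-\gamma}\sigma(g)$. Each $d_i$ has the sign of $g_i$, and $|g_i|\le\|g\|$ gives $|g_i|\le|d_i|\le\|g\|$. Hence $g\cdot d\ge\|g\|^2$ and $\|d\|^2\le n\|g\|^2$, so (A.1) and (A.2) yield

$$f\Big(x-\frac{d}{nL}\Big)\le f(x)-\frac{g\cdot d}{nL}+\frac{\|d\|^2}{2n^2L}\le f(x)-\frac{\|g\|^2}{2nL}\le f(x)-\frac{m}{nL}\big(f(x)-f^\star\big).$$

Under rule (a), the left side is $f(x_{k+1})$. Rule (b) minimizes the right side of (A.1) over all multiples $h$ of $\sigma(g)$, one of which is $d/(nL)$, so the same upper bounds hold for its $f(x_{k+1})$.

Subtracting $f^\star$ and iterating gives the second inequality in (3.2). The first is (3.1) at $x^\star$. □

## Appendix B. Proof of Proposition 1

*Proof.* We adapt the classical zigzag example for exact line search (Boyd and Vandenberghe, 2004, Section 9.3.2). Put $t=(n-1)^{-1/(1+\gamma)}$, so that $(n-1)t^{1+\gamma}=1$ and $t^\gamma=Kt$. At a point $x=c\,(1,\varepsilon t,\dots,\varepsilon t)$ with $c>0$ and $\varepsilon=\pm1$, the gradient is $x$, and

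$$\sigma(x)=c^\gamma(1,\varepsilon Kt,\dots,\varepsilon Kt),\qquad x\cdot\sigma(x)=2c^{1+\gamma},\qquad\|\sigma(x)\|^2=(K+1)c^{2\gamma}.$$

Rule (b) thus takes $\alpha=2c^{1-\gamma}/(K+1)$, and

$$x-\alpha\sigma(x)=\frac{K-1}{K+1}\,c\,(1,-\varepsilon t,\dots,-\varepsilon t).$$

Since $K>1$, this point has the same form as $x$. The claim follows by induction from $x_0=(1,t,\dots,t)$. □
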